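# A short proof of the scale-drift law for undercomplete linear autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) keeps moving after it has minimized the loss. For undercomplete linear autoencoders, Pashakhanloo and Zavatone-Veth found that this motion enlarges the decoder, and derived a matrix differential equation for its growth. Here, we give an elementary proof of that law. Pythagoras' theorem replaces the computation of the Hessian, and one supermartingale, built from the squared excess loss, replaces the analysis of normal fluctuations. The law must be read in a frame that rotates with the solution: we give an example in which it fails if the frame is held fixed. A short additional argument shows that the frame is stationary under a commutation condition, which yields the Lambert-$W$ formula. For Gaussian data, this condition is exactly the original one.

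**Keywords:** stochastic gradient descent, linear autoencoders, conservation laws

## 1. Introduction

How much must one know about the fast fluctuations of SGD to determine its slow drift? Earlier work has approached this drift through broken conservation laws (Kunin et al., 2021; Tanaka and Kunin, 2021), through noise-driven flows of Noether charges (Ziyin et al., 2024), and through general limit theorems on manifolds of minimizers (Katzenberger, 1991; Li et al., 2022; Shalova et al., 2024). For undercomplete linear autoencoders, Pashakhanloo and Zavatone-Veth (2026), henceforth PZ, obtained an explicit law. They decompose the Hessian, linearize SGD in normal coordinates, and control escape with higher moments and a union bound. They then apply stochastic approximation, assuming that the scales stay bounded. Here, we show that a one-step inequality for the loss is all that one needs to know about the fluctuations, and that boundedness follows from the same argument. We also examine their choice of gauge, which is valid in the commuting Gaussian case but not in general.

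## 2. Only the decoder feels noise on the solution manifold

Let $\theta=(W,U)$, with $W\in\mathbb R^{d\times k}$, $U\in\mathbb R^{k\times d}$ and $k<d$, and let $L(\theta)=\frac12\mathbb E\|WUx-x\|^2$. All norms are Euclidean or Frobenius. As in PZ, $x$ has finite moments of all orders, and
$$\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d\ge0 .$$
Write $P=(I_k\;\,0)$, $P_\perp=I-P^\top P$, $x_\parallel=Px$, $x_\perp=P_\perp x$ and $\Lambda=P\Sigma P^\top$. The minimizers of $L$ form the manifold $\mathcal M$ of points
$$m(A)=(P^\top A,\;A^{-1}P),\qquad A\in\mathrm{GL}(k)$$
(Baldi and Hornik, 1989; this also follows from Appendix A).

SGD is the iteration $\theta_{t+1}=\theta_t-\eta g(\theta_t)$, where
$$g=(G_W,G_U)=\big((WU-I)\hat\Sigma U^\top,\;W^\top(WU-I)\hat\Sigma\big)\tag{1}$$
and $\hat\Sigma$ is the average of $xx^\top$ over $B$ fresh independent samples. We fix $B$ and start at a point $\theta_0=m(A_0)$. A fixed orthogonal change of latent coordinates commutes with SGD, so we may take $A_0=S_0^{1/2}$ to be positive definite.

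Two identities from the earlier work are our starting point. First, $W^\top G_W=G_UU^\top$, so the charge $Q=W^\top W-UU^\top$ has no increment of order $\eta$:
$$Q_{t+1}-Q_t=\eta^2\,(G_W^\top G_W-G_UG_U^\top).\tag{2}$$
Second, as PZ observed, at $m(A)$ we have
$$G_U=0,\qquad G_W=-\frac1B\sum_{i=1}^Bx^{(i)}_\perp x_\parallel^{(i)\top}A^{-\top}.\tag{3}$$
The summands are independent and have mean zero. Hence the polynomial $q(\theta)=\mathbb E[G_W^\top G_W-G_UG_U^\top]$ satisfies
$$q(m(A))=\frac1BA^{-1}CA^{-\top},\qquad C=\mathbb E\big[\|x_\perp\|^2x_\parallel x_\parallel^\top\big].\tag{4}$$

## 3. The slow scale law

Put $h=\eta^2/B$, $A_t=PW_t$ and $S_t=A_t^\top A_t$, and fix any horizon $T>0$. We write $o(1)$ for an error whose maximum over $t\le T/h$ tends to zero in probability as $\eta\downarrow0$.

**Theorem 1.** *With probability tending to one, $A_t$ stays in a fixed compact subset of $\mathrm{GL}(k)$ for all $t\le T/h$. Moreover, $\theta_t=m(A_t)+o(1)$ and*
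$$S_t-S_t^{-1}=S_0-S_0^{-1}+h\sum_{n<t}A_n^{-1}CA_n^{-\top}+o(1).\tag{5}$$

In the gauge $A=S^{1/2}$ adopted by PZ, (5) is the integrated form of their law in the slow time $\tau=th$:
$$\partial_\tau S+S^{-1}(\partial_\tau S)S^{-1}=S^{-1/2}CS^{-1/2}.\tag{6}$$

Given (2) and (4), the task is to keep SGD near $\mathcal M$ for order $\eta^{-2}$ steps. Noise adds order $\eta^2$ per step to the excess loss $\ell$, and these contributions sum to order one. For $\ell^2$, the restoring drift absorbs all but $O(\eta^3)$ of the noise per step, and the sum tends to zero. Appendices A and B carry this out.

## 4. Scale drift can rotate the latent frame

Symmetry lets us take $A=S^{1/2}$ at the initial time, but it does not keep $A$ symmetric afterwards. The next result supplies this step (Appendix C). Split $C=\sum_{j>k}C_j$, where $C_j=\mathbb E[x_j^2\,x_\parallel x_\parallel^\top]$.

**Theorem 2.** *There is a smooth deterministic path $A:[0,\infty)\to\mathrm{GL}(k)$ such that $A_t=A(th)+o(1)$. Its polar decomposition $A=VS^{1/2}$ satisfies*
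$$\partial_\tau S+S^{-1}(\partial_\tau S)S^{-1}=S^{-1/2}\,(V^\top CV)\,S^{-1/2}.\tag{7}$$
*If $S_0,\Lambda,C_{k+1},\dots,C_d$ commute pairwise, then $V\equiv I$, so (6) holds. In a common eigenbasis, with $C=\operatorname{diag}(c_a)$, we then have $S=\operatorname{diag}(s_a)$ and*
$$s_a(\tau)=\sqrt{\mathsf W\big[s_a(0)^2\exp\big(s_a(0)^2+2c_a\tau\big)\big]},\tag{8}$$
*where $\mathsf W$ is the principal Lambert function.*

Thus (6) always holds when $C$ is expressed in the moving frame $V$. For Gaussian data, $C_j=\lambda_j\Lambda$, so whenever $C\ne0$ our hypothesis is precisely PZ's condition $[S_0,C]=0$. (If $C=0$, SGD does not move.) For general data their condition is insufficient, and the frame cannot be dropped (Appendix D).

**Proposition 3.** *There is a bounded, centered distribution with $d=3$ and $k=2$ for which, starting from $S_0=I$, equations (6) and (8) keep one eigenvalue of $S$ equal to $1$, whereas both eigenvalues of the true limit exceed $1$ for every $\tau>0$.*

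Since this discrepancy concerns eigenvalues, no choice of latent basis removes it.

## 5. Batch sharpness along the flow

PZ also prove a monotonicity result for the modified batch sharpness of Andreyev and Beneventano (2025). This is $\mathrm{MBS}=\mathbb E[g^\top\hat Hg]/\mathbb E\|g\|^2$, where $\hat H$ is the minibatch Hessian. In Appendix E we replace their case analysis with Chebyshev's sum inequality.

**Corollary 4.** *For centered Gaussian data with $\lambda_{k+1}>0$ and $S_0=I$, $\mathrm{MBS}$ is strictly decreasing along the limiting path.*

## 6. Discussion

The scale law needs little information about the fluctuations, because $Q$ is insensitive to the first-order part of every update. The frame does depend on their covariance. Its rotation in Proposition 3 is related to the circulation produced by noise that does not commute with the Hessian (Li, 2026). All of our statements concern fixed $T$ as $\eta\downarrow0$. They do not address the saturation at scales of order $1/\eta$, which PZ predict and support with simulations.

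## Appendix A. The loss near its minima

If $\lambda_j=0$, then by (1) row $j$ of $W$ and column $j$ of $U$ remain zero, so we may delete that coordinate. If only $k$ coordinates remain, then $g=0$ and $C=0$, and both theorems are trivial. We therefore assume $\lambda_d>0$.

Let $\ell=L-\frac12\operatorname{tr}(P_\perp\Sigma)$, which vanishes on $\mathcal M$, and let $E=WU-P^\top P$. We write $\lesssim$ for an inequality up to a constant factor.

**Lemma 5.**

*(a) We have $\|E\|^2\lesssim\ell$ everywhere, and $\|\theta\|^2\lesssim1+\|Q\|$ wherever $\ell\le1$. The constants depend only on $\Sigma$ and $k$.*

*(b) Given $R$, let $\delta\in(0,1]$ be sufficiently small. On the compact set $K=\{\ell\le\delta,\ \|Q\|\le R\}$, the matrix $A=PW$ has bounded inverse, and*
$$\|\theta-m(A)\|^2\lesssim\ell\lesssim\|\nabla L\|^2\lesssim\|\theta-m(A)\|^2 .$$

The trace estimate in the proof is standard in PCA (Vu and Lei, 2013). Passing from quadratic growth to a gradient inequality is also a known principle (Rebjock and Boumal, 2023). We prove both here.

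*Proof.* (a) Let $\Pi$ be the orthogonal projector onto a $k$-dimensional subspace containing the range of $W$. The ranges of $WU-\Pi$ and $I-\Pi$ are orthogonal, so Pythagoras' theorem gives
$$2\ell=\operatorname{tr}[(P^\top P-\Pi)\Sigma]+\|(WU-\Pi)\Sigma^{1/2}\|^2 .$$
The diagonal entries of $\Pi$ lie in $[0,1]$, and $\sum_{a\le k}(1-\Pi_{aa})=\sum_{j>k}\Pi_{jj}=\frac12\|\Pi-P^\top P\|^2$. Therefore
$$2\ell\ge\tfrac12(\lambda_k-\lambda_{k+1})\|\Pi-P^\top P\|^2+\lambda_d\|WU-\Pi\|^2\gtrsim\|E\|^2 .$$
The bound on $\theta$ now follows from $\|W^\top W\|^2+\|UU^\top\|^2=\|Q\|^2+2\|WU\|^2$.

(b) Put $\tilde A=UP^\top$. Both $A$ and $\tilde A$ are bounded on $K$, and $A\tilde A=I+PEP^\top$. For small $\delta$, their inverses are therefore bounded too, uniformly in $\delta$. Hence
$$z:=\theta-m(A)=\big(P_\perp EP^\top\tilde A^{-1},\;A^{-1}PE\big)=O(\sqrt\ell).$$
Both $\ell$ and $\nabla L$ vanish at the minimizer $m(A)$. Taylor expansion about that point gives $\|\nabla L(\theta)\|\lesssim\|z\|$ and, for small $\delta$,
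$$\langle\nabla L(\theta),z\rangle=2\ell+O(\|z\|^3)=2\ell+O(\ell^{3/2})\ge\ell .$$
By Cauchy–Schwarz, $\ell\lesssim\|\nabla L\|\sqrt\ell$. ∎

## Appendix B. Proof of the scale law

We use the classical method of stopped Lyapunov functions (Kushner and Yin, 2003), which needs only three textbook inequalities:

- A nonnegative supermartingale satisfies $\mathbb P(\max_tX_t\ge a)\le\mathbb EX_0/a$.
- A martingale satisfies $\mathbb E\max_{t\le N}\|Z_t\|^2\le4\,\mathbb E\|Z_N\|^2$ (Doob).
- If $y_t\le a+b\sum_{n<t}y_n$ with $a,b\ge0$, then $y_t\le ae^{bt}$ (Grönwall).

By (1) and Lemma 5(a), there is a constant $\kappa$ such that
$$\|q\|\le\mathbb E\|g\|^2\le\kappa(1+\|Q\|)\qquad\text{wherever }\ell\le1.\tag{B.1}$$
Take $K$ from Lemma 5 with $R=(2+\|Q_0\|)e^{\kappa BT}$. Let $N=\lfloor T/h\rfloor$, and let $\sigma$ be the smaller of $N$ and the first time at which $\theta_t\notin K$.

### B.1. The loss stays small

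For $\theta\in K$, expand the polynomial $\ell(\theta-\eta g)^2$ in $\eta$ and average over the batch:
$$\mathbb E\,\ell(\theta-\eta g)^2=\ell^2-2\eta\ell\|\nabla L\|^2+O\big(\eta^2(\|\nabla L\|^2+\ell)+\eta^3\big).$$
By Lemma 5, $\|\nabla L\|^2$ is comparable to $\ell$. Also $\eta^2\ell\le\epsilon\eta\ell^2+\eta^3/\epsilon$ for every $\epsilon>0$. So there are constants $\beta,\gamma>0$ with
$$\mathbb E\,\ell(\theta-\eta g)^2\le(1-\gamma\eta)\,\ell^2+\beta\eta^3 .$$
Consequently,
$$\ell_t^2+\gamma\eta\sum_{n<t}\ell_n^2+\beta\eta^3(N-t),$$
stopped at $\sigma$, is a nonnegative supermartingale. Its initial value is $\beta\eta^3N=O(\eta)$. This gives
$$\max_{t\le\sigma}\ell_t\to0\ \text{ in probability},\qquad\mathbb E\sum_{n<\sigma}\ell_n^2=O(1).\tag{B.2}$$

### B.2. The charge follows its mean increment

By (2), for $t\le\sigma$,
$$Q_t=Q_0+\eta^2\sum_{n<t}q(\theta_n)+Z_t,\tag{B.3}$$
where $Z$ is a martingale, stopped at $\sigma$, whose increments have second moment $O(\eta^4)$. Doob's inequality gives $\mathbb E\max_t\|Z_t\|^2=O(\eta^2)$.

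With probability tending to one, we thus have both $\max_t\|Z_t\|\le1$ and $\ell_\sigma\le\delta$. On this event, (B.1), (B.3) and Grönwall's inequality give $1+\|Q_\sigma\|\le R$. So $\theta_\sigma\in K$, which means that SGD stays in $K$ through step $N$.

Lemma 5 now bounds $A_t$ and $A_t^{-1}$, and together with (B.2) it gives $\theta_t=m(A_t)+o(1)$. Since $Q$ and $q$ are polynomials and $\eta^2N\le BT$, we may replace each $\theta_n$ by $m(A_n)$ in (B.3) at a cost of $o(1)$. Finally, $Q(m(A))=S-S^{-1}$, so (4) yields (5). This proves Theorem 1. ∎

## Appendix C. The limiting path and its frame

To follow all of $A$, we repeat the argument of B.2 with a function $F$ that is almost conserved by gradient flow. This is a perturbed test function in the sense of Kushner and Yin (2003). It is a second-order substitute for the limit map of gradient flow used by Katzenberger (1991) and Li et al. (2022), and (C.2) below agrees with their drift formula. We do not use their theorems.

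### C.1. An almost conserved quantity

By the tubular neighborhood theorem, every $\theta$ near $\mathcal M$ has a unique nearest point $m=\pi(\theta)\in\mathcal M$, the map $\pi$ is smooth, and $z=\theta-m$ lies in the normal space $\mathcal N_m$. Choose $\delta$ small enough that $K$ lies in this neighborhood. Lemma 5 gives $\|z\|^2\lesssim\ell$. So the Hessian $H_m$ of $L$, which vanishes on tangent vectors, is positive definite on $\mathcal N_m$.

The derivative $D\pi(m)$ is the orthogonal projector onto the tangent space. Moreover, $D\pi(m+z)$ annihilates $\mathcal N_m$, because $\pi$ is constant along normal fibers. In particular, it annihilates the leading term $H_mz$ of $\nabla L(m+z)$, and
$$D\pi(\theta)\nabla L(\theta)=b_m(z)+O(\|z\|^3),\qquad b_m(z):=\tfrac12D\pi(m)\,\nabla^3L(m)[z,z].$$
To cancel this quadratic term, define the smooth functions
$$\psi_m(z)=\int_0^\infty b_m(e^{-rH_m}z)\,dr,\qquad F(\theta)=m-\psi_m(z).$$
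The map $\psi_m$ is quadratic, and differentiating $\psi_m(e^{-rH_m}z)$ at $r=0$ shows that $D\psi_m(z)[H_mz]=b_m(z)$.

When $\theta$ moves with velocity $\nabla L$, the point $m$ moves with velocity $b_m(z)+O(\|z\|^3)$, and $z$ moves with velocity $H_mz+O(\|z\|^2)$. So $\psi_m(z)$ also changes at rate $b_m(z)+O(\|z\|^3)$. In addition, $DF(m)=D\pi(m)$ annihilates $g(m)$, which is normal to $\mathcal M$ by (3). On $K$ we therefore have
$$DF\,\nabla L=O(\ell^{3/2}),\qquad\mathbb E\|DF\,g\|^2=O(\ell).\tag{C.1}$$

### C.2. Convergence

Multiply $F$ by a cutoff equal to one near $K$, so that it is globally smooth with compact support. Then $v=\frac B2\mathbb E\,D^2F[g,g]$ is a smooth Lipschitz vector field.

By Taylor's theorem and (C.1), for $t<\sigma$ the increment $F(\theta_{t+1})-F(\theta_t)$ has conditional mean $hv(\theta_t)+O(\eta\ell_t^{3/2}+\eta^3)$ and conditional variance $O(\eta^2\ell_t+\eta^4)$. Both $O(\cdot)$ terms are $O\big(\sqrt\eta\,(\ell_t^2+\eta^2)\big)$, so by (B.2) their sums have expectation $O(\sqrt\eta)$. Doob's inequality and $F(\theta_t)=\theta_t+o(1)$ give
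$$\theta_t=\theta_0+h\sum_{n<t}v(\theta_n)+o(1).$$

This is a perturbed Euler scheme. By Grönwall's inequality, $\theta_t=\theta(th)+o(1)$, where $\partial_\tau\theta=v(\theta)$ and $\theta(0)=\theta_0$. Appendix B shows that $\theta(\tau)=m(A(\tau))$ lies in $\mathcal M\cap K$ for $\tau\le T$. Since $g(m)$ is normal, on this set
$$v(m)=-B\,\mathbb E\,\psi_m(g(m)).\tag{C.2}$$
This formula does not involve $T$ or the cutoff, so it defines one path for all $\tau\ge0$. Passing to the limit in (5) gives $\partial_\tau(S-S^{-1})=A^{-1}CA^{-\top}$, which is (7).

### C.3. The commuting case

Fix $j>k$, and flip the signs of row $j$ of $W$ and column $j$ of $U$. This isometry preserves $L$ and fixes $\mathcal M$ pointwise, so it leaves $\psi_m(z)$ unchanged. Hence $\psi_m(g)$ has no cross terms between different rows of $G_W$. Row $j$ has covariance $B^{-1}A^{-1}C_jA^{-\top}$, so (C.2) depends on the data only through $\Sigma$ and the $C_j$.

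Under the commutation hypothesis, apply the same orthogonal change of coordinates to the principal and latent spaces to make $S_0$, $\Lambda$ and all the $C_j$ diagonal. Let $\Delta$ be any $k\times k$ diagonal sign matrix, and put $\bar\Delta=\Delta\oplus I_{d-k}$. Then $(\bar\Delta W_t\Delta,\ \Delta U_t\bar\Delta)$ is SGD for the data $\bar\Delta x$. It has the same starting point, the same $\Sigma$ and the same $C_j$, and therefore the same limit. Thus $\Delta A(\tau)\Delta=A(\tau)$ for every $\Delta$.

It follows that $A(\tau)$ is diagonal. By continuity and invertibility its entries stay positive, so $V\equiv I$. Equation (7) becomes
$$\partial_\tau\big(s_a^2+\log s_a^2\big)=2c_a .\tag{C.3}$$
Integrating, exponentiating and inverting $y\mapsto ye^y$ gives (8). This proves Theorem 2. ∎

## Appendix D. An example in which the frame rotates

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent uniform signs, and take
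$$x=\big(3\epsilon_1,\;2\epsilon_2,\;\epsilon_3\mathbf 1_{\{\epsilon_1=\epsilon_2\}}\big),\qquad k=2,\qquad A_0=I.$$
Then $\Sigma=\operatorname{diag}(9,4,\frac12)$, and $C=yy^\top$ with $y=(3,2)^\top/\sqrt2$. The matrix $C$ commutes with $S_0=I$ and has a zero eigenvalue, so (6) and (8) keep one scale equal to $1$.

The true limit satisfies
$$S(\tau)-S(\tau)^{-1}=\int_0^\tau(A^{-1}y)(A^{-1}y)^\top\,d\tau'.\tag{D.1}$$
Differentiating at zero shows that $A'(0)=C/4+\omega J$ for some $\omega\in\mathbb R$, where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. If $\omega\ne0$, the initial velocity of $A^{-1}y$ is not parallel to $y$. Then (D.1) is positive definite for every $\tau>0$, so $S(\tau)\succ I$. It remains to show that $\omega\neq0$.

Let $z=(w,u)$ perturb the third row of $W$ and the third column of $U$. By the sign symmetry in C.3, such perturbations form an invariant subspace of the Hessian. Direct substitution gives
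$$2L(m(A)+z)=w^\top A^{-1}\Lambda A^{-\top}w+\lambda_3\|Au\|^2+\lambda_3(w^\top u-1)^2 .\tag{D.2}$$
At $A=I$, the Hessian thus acts on each pair $(w_a,u_a)$ by $H_a=\left(\begin{smallmatrix}\lambda_a&-\lambda_3\\-\lambda_3&\lambda_3\end{smallmatrix}\right)$.

Let $\xi$ be the velocity of $m(e^{\alpha J})$ at $\alpha=0$. Differentiating (D.2) along this curve gives
$$\langle b_{m(I)}(z),\xi\rangle=\tfrac12w^\top(\Lambda J-J\Lambda)w=(\lambda_1-\lambda_2)w_1w_2 .$$
By (3), the gradient at $m(I)$ has $u=0$ and $B\,\mathbb E[ww^\top]=C$. So (C.2) yields
$$4\omega=\langle v,\xi\rangle=-(\lambda_1-\lambda_2)\,C_{12}\int_0^\infty(e^{-rH_1})_{11}(e^{-rH_2})_{11}\,dr .$$
Here $\lambda_1-\lambda_2=5$ and $C_{12}=3$. Each factor of the integrand is a diagonal entry of a positive definite matrix. Hence $\omega<0$, which proves Proposition 3. ∎

## Appendix E. Monotonicity of modified batch sharpness

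Collect the batch in a matrix $X$, and put $Y=A^{-1}PX$, $\Gamma=Y^\top Y$ and $X_\perp=P_\perp X$. By (3),
$$\|g\|^2=B^{-2}\operatorname{tr}(X_\perp\Gamma X_\perp^\top),\qquad g^\top\hat Hg=B^{-1}\|G_WY\|^2=B^{-3}\operatorname{tr}(X_\perp\Gamma^2X_\perp^\top).$$
The columns of $Y$ are independent Gaussians with diagonal covariance entries $\zeta_a=\lambda_a/s_a$, and they are independent of $X_\perp$. With $\mu_p=\sum_a\zeta_a^p$, we have $\mathbb E\operatorname{tr}\Gamma=B\mu_1$ and $\mathbb E\operatorname{tr}\Gamma^2=B\mu_1^2+B(B+1)\mu_2$. This recovers PZ's formula
$$B\cdot\mathrm{MBS}=\mu_1+(B+1)\,\mu_2/\mu_1 .$$

By (C.3), $\partial_\tau\zeta_a=-r_a\zeta_a$ with $r_a=c_a/(1+s_a^2)>0$, so $\mu_1$ decreases. To treat the ratio, combine $s_a^2-1+\log s_a^2=2c_a\tau$ with $0\le\log s_a^2\le s_a^2-1$. This gives $c_a\tau\le s_a^2-1\le2c_a\tau$, and hence
$$\rho_a\le r_a<2\rho_a,\qquad\rho_a:=\frac{c_a}{2+2c_a\tau}.$$

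Since $c_a$ is proportional to $\lambda_a$, both $\rho_a$ and $s_a$ are nondecreasing in $\lambda_a$. So is $\zeta_a$. This is clear at $\tau=0$, and for $\tau>0$ we have $\zeta_a\propto(s_a^2-1+\log s_a^2)/s_a$, whose derivative in $s_a$ is $(s_a^2+3-\log s_a^2)/s_a^2>0$.

Thus $\sum_{a,b}\zeta_a\zeta_b(\zeta_a-\zeta_b)(\rho_a-\rho_b)\ge0$, which is Chebyshev's inequality $\mu_1\sum_a\zeta_a^2\rho_a\ge\mu_2\sum_a\zeta_a\rho_a$. Therefore
$$-\mu_1^2\,\partial_\tau\frac{\mu_2}{\mu_1}=2\mu_1\sum_a\zeta_a^2r_a-\mu_2\sum_a\zeta_ar_a>2\mu_1\sum_a\zeta_a^2\rho_a-2\mu_2\sum_a\zeta_a\rho_a\ge0 .$$
This proves Corollary 4. ∎
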